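\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sparse Label Propagation without a Resolving Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse label propagation (SLP) extends the labels known at a few nodes of a weighted graph to a signal of minimum total variation. The recovery theorem of Jung, Hero, Mara and Jahromi, like its later refinements, assumes that the labeled nodes are well placed relative to the unknown cluster boundaries. We give guarantees that need no such assumption. Let the labels be constant on clusters whose boundary has weight $b$, let $\lambda$ be the minimum cut weight of the graph, and let $q(b)$ be the largest number of pieces obtainable by deleting edges of total weight at most $b$. We prove that in every set of labeled nodes, all but at most $4\min\{b/\lambda,q(b)\}$ are recovered exactly from the others. Hence $m$ random labels recover a new node exactly, except with probability at most $4\min\{b/\lambda,q(b)\}/(m+1)$. The constant $4$ is sharp. We extend the result to arbitrary real signals and all concave losses, and we bound the number of random labels needed for exact recovery at all nodes. It follows that on every connected weighted graph SLP attains the distribution-free minimax risk up to an absolute constant, with no logarithmic loss and no tuning.
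\end{abstract}

\section{Introduction}

Many large datasets come with a network that records which data points resemble each other. Examples are friendships between users, links between documents and adjacency between pixels. The network is often cheap to obtain, whereas each label may cost an experiment or the time of an expert. Semi-supervised learning uses the network to pass a few labels on to the remaining data points.

\citet{JHMJ} regard the labels as a graph signal and choose, among the signals that match the known labels, one of least total variation (TV). They call the method sparse label propagation (SLP). Their main theorem states that SLP recovers a signal that is constant on clusters if the sampling set \emph{resolves} the clusters. This means that both ends of every boundary edge are attached to labeled nodes by edges at least twice as heavy. A companion theorem treats signals that are only approximately clustered.

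The hypothesis is hard to meet. It fails on every connected unweighted graph with more than one cluster, and arranging for it requires knowledge of the boundaries that one is trying to learn. If it fails at a single edge, the theorem gives no information about any node.

In this paper we ask instead which individual nodes are recovered, and we count those that are not. Our main result bounds this count for every sampling set, in a leave-one-out sense. The bound shows that labels drawn at random, with no knowledge of the clusters, make SLP as accurate as any method can be in the worst case, up to a constant factor.

\subsection{Existing Work}

The resolving condition was relaxed to the network nullspace property by \citet{JH}, who ask for flows between the boundary and the labeled nodes and give a partial converse on a chain graph. Related flow conditions appear in \citet{JTM} and \citet{J19}, and \citet{JSBM} studies them in the stochastic block model. All of these conditions concern the entire boundary at once. Sufficiency in our Theorem~\ref{thm:nodes}(c) is essentially the theorem of Jung and Hulsebos, expressed through cuts.

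For binary labels, TV minimization amounts to the minimum cut method of \citet{BC}. The closest guarantees for random labels that we know of come from the VC dimension bounds of \citet{K} and \citet{KSS}, which were applied to learning by \citet{BLRR}. For a cut of $b$ edges in a $\lambda$-edge-connected graph, they give error $\varepsilon$ from $O((b/\lambda)\varepsilon^{-1}\log\varepsilon^{-1})$ labels. \citet{Han} gives cut-size bounds for finitely many classes, and \citet{GB} bound the error through an expansion parameter of the given sampling set. The logarithm cannot in general be removed from a VC argument that treats all consistent classifiers alike \citep{AO}, although a different learner, the one-inclusion algorithm of \citet{HLW}, avoids it in expectation. We remove the logarithm for TV minimization itself and determine the sharp constant. We also allow real labels, and we replace $b/\lambda$ by a quantity that can be arbitrarily smaller and is of the right order on every graph.

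Several of our tools are known. Minimum isolating cuts fix part of an optimal solution in multiway cut \citep{DJPSY} and in zero extension \citep{RW}, and Lemma~\ref{lem:clip} is a version of this principle. The signed cut quantity in Definition~\ref{def:resolved} also occurs in the pointwise formulas for TV denoising of \citet{CG}. Our counting argument uses the multiflow theorem of \citet{Lov} and \citet{Che}; disjoint paths already play a role in the VC bounds above. The tail bound uses the stable compression argument of \citet{BHMZ}. Randomly shifted intervals are a standard device for truncated linear metrics \citep{GT}, and the lower bound follows the usual construction of \citet{EHKV}. The main new ingredient is Lemma~\ref{lem:count}, which bounds how many labels can be irredundant.

\subsection{Contributions and Outline}

Section~\ref{sec:problem} states the learning problem. Section~\ref{sec:nodes} replaces the resolving condition by a necessary and sufficient condition at each node. Section~\ref{sec:main} contains the main results: leave-one-out bounds for clustered and for arbitrary signals (Theorems~\ref{thm:count} and~\ref{thm:concave}), exact recovery from random labels (Theorem~\ref{thm:tail}), and minimax optimality on every graph (Theorem~\ref{thm:minimax}). The examples in Section~\ref{sec:examples} address sharpness. The proofs are collected in the Appendix.

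\subsection{Notation}

For disjoint node sets $A,B$ we write $W(A,B)=\sum_{i\in A,j\in B}W_{i,j}$, and $c(A)=W(A,\V\setminus A)$ is the cut weight of $A$. The indicator signal of $A$ is $\mathbf{1}_A$. We abbreviate $A\setminus\{a\}$ to $A-a$. A \emph{concave loss} is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, possibly discontinuous at $0$. Examples are $t^p$ for $0<p\le1$, the truncation $\min\{1,t/\gamma\}$, and the indicator of $t>0$.

\section{The Learning Problem}
\label{sec:problem}

The data graph $\G=(\V,\E,\mathbf{W})$ is finite, undirected and connected. It has at least two nodes and positive edge weights $W_{i,j}$. The labels form a signal $\vx\in\mathbb{R}^{\V}$, which is observed on a nonempty sampling set $\M\subseteq\V$. SLP computes
\begin{equation}
\label{eq:slp}
\hat{\vx}\in\argmin_{\tilde{\vx}\in\mathbb{R}^{\V}}\|\tilde{\vx}\|_{\TV}
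\quad\text{s.t.}\quad \tilde x[i]=x[i]\ \text{ for } i\in\M,
\end{equation}
where $\|\vx\|_{\TV}=\sum_{\{i,j\}\in\E}W_{i,j}|x[i]-x[j]|$. The solution set is nonempty and compact. To make our results independent of the solver, we use the worst solution at each node:
\[
\err_{\M}[i]:=\max\big\{|\hat x[i]-x[i]| : \hat{\vx}\text{ solves \eqref{eq:slp}}\big\}.
\]

Let $\F=\{\C_1,\dots,\C_{|\F|}\}$ be a partition of $\V$ into nonempty clusters. A signal is \emph{$\F$-clustered} if it is constant on each cluster. The edges between different clusters have total weight $w(\F)=\frac12\sum_l c(\C_l)$. We compare this weight with two parameters of the graph,
\[
\lambda:=\min_{\emptyset\ne A\subsetneq\V}c(A)
\qquad\text{and}\qquad
q(b):=\max\{|\F'| : \F'\text{ is a partition with } w(\F')\le b\},
\]
and we put
\begin{equation}
\label{eq:kappa}
\kappa(\F):=\min\big\{w(\F)/\lambda,\ q(w(\F))\big\}.
\end{equation}
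For $b\ge\lambda$ we have $2\le q(b)\le 2b/\lambda$. Thus, if $|\F|\ge2$, then $\kappa(\F)$ is within a factor two of the largest number of clusters that the boundary weight of $\F$ could pay for. Problem \eqref{eq:slp} uses none of $\F$, $\lambda$ and $q$.

\section{Which Nodes Does SLP Recover?}
\label{sec:nodes}

For disjoint $A,B\subseteq\V$, let $S(A,B)$ be the smallest set that minimizes $c(S)$ subject to $A\subseteq S\subseteq\V\setminus B$. It is well defined (Lemma~\ref{lem:cuts}) and can be found by one maximum flow computation.

\begin{definition}
\label{def:resolved}
Fix a partition $\F$. A node $i\in\C_l$ is \emph{resolved} by $\M$ if $i\in S(\M\cap\C_l,\M\setminus\C_l)$. A nonempty subset $U$ of a cluster $\C_l$ is \emph{weak} if $W(U,\C_l\setminus U)-W(U,\V\setminus\C_l)\le0$.
\end{definition}

\begin{theorem}
\label{thm:nodes}
Let $\F$ be a partition and $\M$ a nonempty sampling set.
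\begin{enumerate}
\item[(a)] If $i\in\C_l$ is resolved by $\M$, then for every signal $\vx$ every solution of \eqref{eq:slp} satisfies
\[
\min_{j\in\M\cap\C_l}x[j]\le\hat x[i]\le\max_{j\in\M\cap\C_l}x[j].
\]
\item[(b)] We have $\err_{\M}[i]=0$ for all $\F$-clustered signals if and only if $i$ is resolved by $\M$.
\item[(c)] All nodes are resolved, so that every $\F$-clustered signal is the unique solution of \eqref{eq:slp}, if and only if $\M$ meets every weak set.
\end{enumerate}
\end{theorem}

Part (c) contains the exact recovery theorem of \citet{JHMJ}. Their hypothesis gives $W(U,\C_l\setminus U)\ge2W(U,\V\setminus\C_l)$ for every nonempty $U\subseteq\C_l\setminus\M$, and since $c(U)>0$, no such $U$ is weak.\footnote{We read their hypothesis as their proof uses it: the heavy edges lie inside clusters, and different boundary edges are served by different heavy edges. Some such proviso is needed. An unlabeled node with one inner edge of weight $2$ and three boundary edges of weight $1$ forms a weak set.}

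The ``if'' direction of (b) remains true for labels in any metric space, with $|x[i]-x[j]|$ replaced by the distance. Our bounds on unresolved nodes therefore also apply to vector-valued TV with any norm, and to multiway cut.

\section{How Many Labels Does SLP Need?}
\label{sec:main}

Theorem~\ref{thm:nodes} identifies the resolved nodes but does not say how common they are. Our main result answers this with no hypothesis on the position of the labels or on the connectivity of the clusters.

\begin{theorem}
\label{thm:count}
Let $\F$ be a partition with at least two clusters, and let $\M\subseteq\V$ with $|\M|\ge2$.
\begin{enumerate}
\item[(a)] At most $4\kappa(\F)$ nodes $a\in\M$ fail to be resolved by $\M-a$.
\item[(b)] If $\M$ resolves all nodes, then so does some subset of $\M$ with at most $4\kappa(\F)$ elements.
\end{enumerate}
\end{theorem}

The next result covers signals that are not clustered. For a concave loss $\varphi$, let
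\[
\TV_\varphi(\vx):=\sum_{\{i,j\}\in\E}W_{i,j}\,\varphi\big(|x[i]-x[j]|\big).
\]

\begin{theorem}
\label{thm:concave}
For every signal $\vx\in\mathbb{R}^{\V}$, every $\M\subseteq\V$ with $|\M|\ge2$ and every concave loss $\varphi$,
\begin{equation}
\label{eq:loo}
\sum_{a\in\M}\varphi\big(\err_{\M-a}[a]\big)\le\frac{4}{\lambda}\,\TV_\varphi(\vx).
\end{equation}
If $\vx\in[0,1]^{\V}$, $\varphi(1)=1$ and $\TV_\varphi(\vx)\le b$ with $b>0$, then the left side is also at most $5q(b)$.
\end{theorem}

The functional $\TV_\varphi$ is in general not convex, and SLP does not depend on $\varphi$. One convex program thus adapts to all these measures of smoothness at once. The constant $4$ is sharp in both theorems (Section~\ref{sec:cycle}).

Leave-one-out bounds turn into error bounds for random labels. The following statement covers independent draws from any distribution, and also uniform sampling without replacement.

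\begin{corollary}
\label{cor:random}
Let $m\ge1$, let $i_1,\dots,i_{m+1}$ be exchangeable random nodes, and let $\M=\{i_1,\dots,i_m\}$. For every partition $\F$, signal $\vx$ and concave loss $\varphi$,
\begin{equation}
\label{eq:expect}
\Prob\{i_{m+1}\text{ is not resolved by }\M\}\le\frac{4\kappa(\F)}{m+1},
\qquad
\Ex\,\varphi\big(\err_{\M}[i_{m+1}]\big)\le\frac{4\,\TV_\varphi(\vx)}{\lambda(m+1)}.
\end{equation}
Under the additional assumptions of Theorem~\ref{thm:concave}, the expectation is at most $5q(b)/(m+1)$.
\end{corollary}

Take $\varphi(t)=\min\{1,t/\gamma\}$ with $\gamma>0$, and bound it by $1$ on boundary edges and by $t/\gamma$ on the others. For every signal and every partition, this gives
\begin{equation}
\label{eq:stable}
\Prob\{\err_{\M}[i_{m+1}]\ge\gamma\}\le\frac{4}{\lambda(m+1)}\Big(w(\F)+\frac1\gamma\min_{\vz\ \F\text{-clustered}}\|\vx-\vz\|_{\TV}\Big).
\end{equation}
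This is the unconditional counterpart of the bound $\|\hat{\vx}-\vx\|_{\TV}\le6\min_{\vz}\|\vx-\vz\|_{\TV}$ of \citet{JHMJ}. It measures the error at the nodes and does not imply their bound. A change of this kind is unavoidable, because no bound of their form holds without a margin, even when all nodes are resolved.\footnote{Let an unlabeled node of value $0$ have three labeled neighbors. Two lie in its own cluster, with values $0$ and $1$ and edge weights $1+h$ and $h$. The third lies in another cluster, with value $1$ and weight $1$. The signal is at TV distance $h$ from a clustered signal. Yet assigning $1$ to the unlabeled node solves \eqref{eq:slp} and has TV error $2+2h$.}

For independent draws we also obtain a tail bound, and with it exact recovery on the whole graph.

\begin{theorem}
\label{thm:tail}
Let $|\F|\ge2$ and $0<\delta<1$, and let $\M$ consist of $m$ independent draws from a distribution $\mu$ on $\V$. With probability at least $1-\delta$, the unresolved nodes have $\mu$-measure less than
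\[
\varepsilon:=\frac{20\kappa(\F)+2\ln(1/\delta)}{m}.
\]
Let $\eta$ be the least $\mu$-measure of a weak set. If $m\eta\ge20\kappa(\F)+2\ln(1/\delta)$, then with probability at least $1-\delta$ every $\F$-clustered signal is the unique solution of \eqref{eq:slp}.
\end{theorem}

The term $\ln(1/\delta)$ is needed because a weak set of measure $\eta$ is missed with probability $(1-\eta)^m$. Section~\ref{sec:stars} shows that the term $\kappa(\F)$ is needed as well.

We now compare SLP with all other learning methods. Fix a concave loss with $\varphi(1)=1$ and a budget $b$. The \emph{distribution-free risk} of a method with output $\hat{\vx}$ is
\[
\sup_{\mu}\ \sup_{\vx\in[0,1]^{\V}:\ \TV_\varphi(\vx)\le b}\ \Ex\sum_{i\in\V}\mu(i)\,\varphi\big(|\hat x[i]-x[i]|\big),
\]
where the method sees the labels of $m\ge1$ independent draws from $\mu$.

\begin{theorem}
\label{thm:minimax}
Let $\G$ be any connected weighted graph, let $b\ge\lambda$, and put $r=\min\{1,q(b)/(m+1)\}$. The distribution-free risk of SLP is at most $5r$. The risk of every method, even a randomized one that knows $\varphi$, $b$ and $\mu$, is at least $r/(4e)$.
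\end{theorem}

This optimality holds graph by graph, with the sampling distribution chosen in the worst case. We do not claim that SLP is optimal for each fixed $\mu$.

Finally, \eqref{eq:loo} handles arbitrary label noise if the constraints in \eqref{eq:slp} are replaced by absolute deviations, as in the network Lasso of \citet{JTM}.

\begin{corollary}
\label{cor:noise}
Let $(i_1,y_1),\dots,(i_{m+1},y_{m+1})$ be exchangeable pairs in $\V\times\mathbb{R}$ with $m\ge1$, and let $\hat{\vx}$ minimize $\lambda\sum_{t\le m}|\tilde x[i_t]-y_t|+\|\tilde{\vx}\|_{\TV}$. For every signal $\vx$ and concave loss $\varphi$,
\[
\Ex\,\varphi\big(|\hat x[i_{m+1}]-y_{m+1}|\big)\le4\,\Ex\,\varphi\big(|x[i_1]-y_1|\big)+\frac{4\,\TV_\varphi(\vx)}{\lambda(m+1)}.
\]
\end{corollary}

\section{Examples}
\label{sec:examples}

We examine the bounds on three families of graphs for which all quantities can be computed by hand.

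\subsection{Cycle graph}
\label{sec:cycle}

Divide an unweighted cycle into $K\ge2$ equal arcs of at least two nodes each, and give the arcs distinct labels. Here $\lambda=2$ and $w(\F)=q(K)=K$, so $4\kappa(\F)=2K$. Each of the $2K$ end nodes of the arcs is a weak set. Hence Theorem~\ref{thm:count}(b) is sharp.

Linear interpolation between consecutive sampled nodes solves \eqref{eq:slp}. Suppose that $\M$ contains at least two nodes of every arc. If the first or last sampled node of an arc is left out, this solution is wrong at that node. Thus equality holds in Theorem~\ref{thm:count}(a), and in \eqref{eq:loo} when $\varphi$ is the indicator of $t>0$.

Now take $m+1$ independent uniform draws, and let first the length of the cycle and then $m$ tend to infinity. With probability tending to one, the draws are distinct and hit every arc at least twice. So the constant $4$ in \eqref{eq:expect} cannot be lowered even for uniform sampling.

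\subsection{Two cliques}

Join two unweighted cliques of $n\ge3$ nodes by a perfect matching, and take the cliques as clusters. No sampling set satisfies the resolving condition of \citet{JHMJ}. We have $\lambda=w(\F)=n$, so $\kappa(\F)=1$. A nonempty subset of a clique is weak exactly when it has at least $n-1$ nodes. Two labels per clique are therefore necessary and sufficient.

Now attach one pendant node to the first cluster by an edge of weight $1$. Then $\lambda=1$, and bounds in terms of $w(\F)/\lambda=n$ say nothing until the number of labels is of order $n$. However, a partition with at least three clusters either splits the original graph into at least three parts, at cost at least $3n/2$, or splits it and also isolates the pendant node, at cost at least $n+1$. Hence $q(n)=2$, and \eqref{eq:expect} bounds the error probability by $8/(m+1)$ for all $n$.

\subsection{Two stars}
\label{sec:stars}

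Let $k\ge1$ be an integer. Take as clusters two stars, each with $n\ge2k$ leaves and unit weights, and join their centers by an edge of weight $k$. Then $\kappa(\F)=k$. A weak set consists of a center and all but at most $k$ of its leaves.

Let $\mu$ spread mass $p\le1/2$ evenly over the leaves of the first star, and the rest evenly over those of the second. Then $\eta\ge p/2$. Resolving all nodes takes at least $k+1$ draws from the first star. By Markov's inequality, success with probability $1/2$ requires $mp\ge k/2$, and hence $m\eta\ge\kappa(\F)/4$. This matches Theorem~\ref{thm:tail} up to a constant.

\section{Conclusions}

TV minimization does not depend on a careful placement of the labels. In any sampling set, all but $4\kappa(\F)$ of the labels of a clustered signal are determined by the others. This yields exact and stable recovery guarantees for random labels, and it identifies the distribution-free minimax risk on every graph as $\min\{1,q(b)/(m+1)\}$ up to absolute constants. The exact recovery results hold for labels in any metric space. Our proof of Theorem~\ref{thm:concave} uses the order of the real line, and we leave open whether it extends to vector labels with the Euclidean norm.

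\appendix
\section*{Appendix -- Proofs of the Main Results}

The plan is as follows. We first show that a smallest minimum cut confines every solution of \eqref{eq:slp}. Since the set of resolved nodes need not grow with $\M$, we work with a subset of it, the hull, which does. A multiflow argument then bounds the size of any set none of whose elements lies in the hull of the others. All results of Section~\ref{sec:main}, apart from the lower bound, follow from this.

We use the coarea formula $\|\vx\|_{\TV}=\int_{\mathbb{R}}c(\{i:x[i]>t\})\,dt$ and the inequalities
\begin{align}
c(X\cap Y)+c(X\cup Y)&\le c(X)+c(Y), \label{eq:sub}\\
c(X\setminus Y)+c(Y\setminus X)&\le c(X)+c(Y). \label{eq:posi}
\end{align}
For $U\subseteq X$ we also have
\begin{equation}
\label{eq:diff}
c(X\setminus U)-c(X)=W(U,X\setminus U)-W(U,\V\setminus X).
\end{equation}
Each of these facts can be checked edge by edge. We call $S$ \emph{feasible} for $(A,B)$ if $A\subseteq S\subseteq\V\setminus B$.

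\begin{lemma}
\label{lem:cuts}
For disjoint $A,B$, there is a minimizer $S(A,B)$ of $c$ among the feasible sets that is contained in all other minimizers. Moreover:
\begin{enumerate}
\item[(i)] If $A\subseteq T\subsetneq S(A,B)$, then $c(T)>c(S(A,B))$.
\item[(ii)] If $A',B'$ are disjoint, $A\subseteq A'$ and $B'\subseteq B$, then $S(A,B)\subseteq S(A',B')$.
\item[(iii)] If $A\subseteq A'\subseteq S(A,B)$, then $S(A',B)=S(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sub}, the intersection of two minimizers is a minimizer. This gives the existence of $S=S(A,B)$ and (i). For (ii), let $S'=S(A',B')$. The set $S\cup S'$ is feasible for $(A',B')$, so $c(S\cup S')\ge c(S')$. Then \eqref{eq:sub} gives $c(S\cap S')\le c(S)$, and (i) gives $S\cap S'=S$. In (iii), $S$ is also a minimizer for $(A',B)$, so $S(A',B)\subseteq S$. The reverse inclusion is (ii).
\end{proof}

\begin{lemma}
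\label{lem:clip}
Let $\emptyset\ne A\subseteq\M$, let $S=S(A,\M\setminus A)$, and let $J$ be the smallest closed interval containing $x[j]$ for all $j\in A$. Every solution of \eqref{eq:slp} satisfies $\hat x[i]\in J$ for all $i\in S$.
\end{lemma}

\begin{proof}
For $i\in S$, let $z[i]$ be the point of $J$ nearest to $\hat x[i]$, and let $u[i]=|\hat x[i]-z[i]|$. Outside $S$, put $z[i]=\hat x[i]$. Since $S\cap\M=A$ and $u$ vanishes on $A$, the signal $\vz$ satisfies the constraints of \eqref{eq:slp}.

For $i,j\in S$ we have $z[j]\in J$, and therefore
\[
u[i]+|z[i]-z[j]|=|\hat x[i]-z[j]|\le|\hat x[i]-\hat x[j]|+u[j].
\]
Together with the same inequality for $(j,i)$, this gives $|z[i]-z[j]|\le|\hat x[i]-\hat x[j]|-|u[i]-u[j]|$. For $i\in S$ and $j\notin S$ we have $|z[i]-z[j]|\le|\hat x[i]-\hat x[j]|+u[i]$. Put $U_t=\{i\in S:u[i]>t\}$. Summing over the edges and using \eqref{eq:diff},
\begin{align*}
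0\ge\|\hat{\vx}\|_{\TV}-\|\vz\|_{\TV}
&\ge\sum_{\{i,j\}\in\E,\ i,j\in S}W_{i,j}|u[i]-u[j]|-\sum_{i\in S}u[i]\,W(\{i\},\V\setminus S)\\
&=\int_0^\infty\big(c(S\setminus U_t)-c(S)\big)\,dt.
\end{align*}
The set $U_t$ avoids $A$. By Lemma~\ref{lem:cuts}(i), the integrand is positive whenever $U_t\neq\emptyset$. Hence $u=0$.
\end{proof}

If the labels lie in a metric space and are constant on $A$, the same proof applies with $J$ a single point. This justifies the remark after Theorem~\ref{thm:nodes}.

\begin{definition}
Given a partition $\F$, the \emph{hull} of a set $\M\subseteq\V$ is
\[
H(\M):=\bigcup_l S(\M\cap\C_l,\ \V\setminus\C_l).
\]
A set $I\subseteq\V$ is \emph{irredundant} if $a\notin H(I-a)$ for every $a\in I$.
\end{definition}

The hull has four properties:
\begin{enumerate}
\item[(H1)] Every node of $H(\M)$ is resolved by $\M$.
\item[(H2)] If $\M\subseteq\M'$, then $\M\subseteq H(\M)\subseteq H(\M')$.
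\item[(H3)] Every $\M$ contains an irredundant set $I$ with $H(I)=H(\M)$.
\item[(H4)] Each set $\C_l\setminus H(\M)$ is either empty or a weak set disjoint from $\M$.
\end{enumerate}
Properties (H1) and (H2) follow from Lemma~\ref{lem:cuts}(ii). For (H3), take a minimal $I\subseteq\M$ with $H(I)=H(\M)$. If some $a\in I$ lay in $H(I-a)$, Lemma~\ref{lem:cuts}(iii) would give $H(I-a)=H(I)$. For (H4), note that $\C_l$ is feasible for $(\M\cap\C_l,\V\setminus\C_l)$. Thus $c(\C_l\cap H(\M))\le c(\C_l)$, and \eqref{eq:diff} applies.

We need the fractional form of the theorem of \citet{Lov} and \citet{Che}. We include its standard proof, which allows real weights.

\begin{lemma}[Lov\'asz, Cherkassky]
\label{lem:flow}
Let $T$ be a set of at least two nodes of a connected weighted graph, and let $\sigma_t=\min\{c(U):U\cap T=\{t\}\}$ for $t\in T$. The paths joining distinct nodes of $T$ can be given nonnegative weights such that the paths through any edge $\{i,j\}$ weigh at most $W_{i,j}$ in total, and the paths with an end at $t$ weigh exactly $\sigma_t$ in total, for every $t\in T$.
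\end{lemma}

\begin{proof}
Under the edge constraints, the paths with an end at $t$ weigh at most $\sigma_t$. So it suffices to reach total weight $\frac12\sum_t\sigma_t$. By linear programming duality, the largest total weight equals the minimum of $\sum_{\{i,j\}\in\E}W_{i,j}\ell_{i,j}$ over edge lengths $\ell\ge0$ whose shortest path distance satisfies $d_\ell(s,t)\ge1$ for distinct $s,t\in T$.

For such lengths, put $u_t[i]=\max\{0,\frac12-d_\ell(t,i)\}$. These signals have disjoint supports, and $\sum_t|u_t[i]-u_t[j]|\le\ell_{i,j}$ on every edge. Indeed, if $u_s[i]>0$ and $u_t[j]>0$ with $s\ne t$, the sum is $1-d_\ell(s,i)-d_\ell(t,j)\le\ell_{i,j}$. Otherwise at most one term is nonzero, and it is at most $\ell_{i,j}$.

For $0<\theta<\frac12$, the set $\{i:u_t[i]>\theta\}$ meets $T$ exactly in $t$. The coarea formula gives $\sum_{\{i,j\}\in\E}W_{i,j}\ell_{i,j}\ge\sum_t\|u_t\|_{\TV}\ge\frac12\sum_t\sigma_t$.
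\end{proof}

The next lemma is the central step. Its proof shows that each node of an irredundant set must send at least half of its flow out of its cluster.

\begin{lemma}
\label{lem:count}
Let $|\F|\ge2$ and let $I$ be irredundant. There are pairwise disjoint sets $U_a$, $a\in I$, with $a\in U_a\subsetneq\V$ and $\sum_{a\in I}c(U_a)\le4w(\F)$. Consequently,
\begin{equation}
\label{eq:size}
|I|\le\frac{4w(\F)}{\lambda}
\qquad\text{and}\qquad
|I|\le q(b)\max\Big\{1,\frac{4w(\F)}{b}\Big\}\quad\text{for every }b>0.
\end{equation}
In particular, $|I|\le4\kappa(\F)$.
\end{lemma}

\begin{proof}
Fix a cluster $\C$ with $A:=I\cap\C\ne\emptyset$. Contract $\V\setminus\C$ to a single node $o$, adding the weights of parallel edges. This leaves $c(U)$ unchanged for $U\subseteq\C$. Apply Lemma~\ref{lem:flow} with $T=A\cup\{o\}$. We have
\[
\sigma_o=\min\{c(S):A\subseteq S\subseteq\C\}\le c(\C),
\]
and $\sigma_a=c(U_a)$ for $a\in A$, where $U_a:=S\big(\{a\},(A-a)\cup(\V\setminus\C)\big)$. Let $f_a$ be the total weight of the paths joining $a$ and $o$, so that $\sum_{a\in A}f_a=\sigma_o$.

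Fix $a\in A$ and put $Z=S(A-a,\V\setminus\C)$. This set minimizes $c$ over a larger family than the one defining $\sigma_o$, so $c(Z)\le\sigma_o$. Irredundance gives $a\notin Z$, and thus $Z\cap T=A-a$. Every path with exactly one end in $\{a,o\}$ therefore crosses the cut of $Z$. These paths weigh $(\sigma_a-f_a)+(\sigma_o-f_a)$ in total. Hence
\[
\sigma_a+\sigma_o-2f_a\le c(Z)\le\sigma_o,
\]
that is, $\sigma_a\le2f_a$. Summing over $a\in A$ yields $\sum_{a\in A}c(U_a)\le2\sigma_o\le2c(\C)$. Summing over the clusters yields $\sum_{a\in I}c(U_a)\le4w(\F)$.

Sets $U_a$ from different clusters are disjoint. Let $a\ne a'$ lie in the same cluster. Then $U_a\setminus U_{a'}$ and $U_{a'}\setminus U_a$ are feasible for the problems defining $U_a$ and $U_{a'}$, respectively. By \eqref{eq:posi} both are minimizers. Since $U_a$ is the smallest minimizer, $U_a\cap U_{a'}=\emptyset$.

The first bound in \eqref{eq:size} follows from $c(U_a)\ge\lambda$. For the second, let $q=q(b)$ and suppose that $|I|>q$. Take the $q$ sets $U_a$ of least cut weight, together with the complement of their union, which is nonempty. They form a partition into $q+1$ clusters with boundary weight at most $4w(\F)q/|I|$. By the definition of $q(b)$, this weight exceeds $b$. So $|I|<4w(\F)q/b$. The last claim follows by taking $b=w(\F)$.
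\end{proof}

We now combine the lemmas. For the trivial partition $\F=\{\V\}$, any nonempty $\M$ resolves all nodes, because $S(\M,\emptyset)=\V$ in a connected graph.

\begin{proof}[Proof of Theorem~\ref{thm:nodes}]
Let $S=S(\M\cap\C_l,\M\setminus\C_l)$. If $\M\cap\C_l=\emptyset$, then $S=\emptyset$ and no node of $\C_l$ is resolved. Otherwise Lemma~\ref{lem:clip} applies with $A=\M\cap\C_l$. This proves (a), and with it the ``if'' direction of (b).

For the converse, take $\vx=\mathbf{1}_{\C_l}$. If $\tilde{\vx}$ agrees with $\vx$ on $\M$ and $0<t<1$, then $\{i:\tilde x[i]>t\}$ is feasible for $(\M\cap\C_l,\M\setminus\C_l)$. By the coarea formula, $\|\tilde{\vx}\|_{\TV}\ge c(S)$. So $\mathbf{1}_S$ solves \eqref{eq:slp}, and it is wrong at every unresolved node of $\C_l$.

If $\M$ meets every weak set, then $H(\M)=\V$ by (H4), and all nodes are resolved by (H1). If $\M$ misses a weak set $U\subseteq\C_l$, then $\mathbf{1}_{\C_l\setminus U}$ agrees with $\mathbf{1}_{\C_l}$ on $\M$, and by \eqref{eq:diff} its TV is no larger. So $\mathbf{1}_{\C_l}$ is not the unique solution, and by (b) some node is unresolved. This proves (c).
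\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $I$ be the set of nodes $a\in\M$ not resolved by $\M-a$. For $a\in I$, (H1) and (H2) give $a\notin H(\M-a)\supseteq H(I-a)$. So $I$ is irredundant, and Lemma~\ref{lem:count} proves (a).

If $\M$ resolves all nodes, then $H(\M)=\V$ by Theorem~\ref{thm:nodes}(c) and (H4). The irredundant subset given by (H3) resolves all nodes by (H1). It has at most $4\kappa(\F)$ elements, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Choose $\Delta>0$ such that the values of $\vx$ lie in an interval of length $\Delta$. For the second claim choose $\Delta=1$. We may assume $\varphi(\Delta)>0$, since otherwise $\varphi=0$. By Lemma~\ref{lem:clip}, applied with $A$ equal to the whole sampling set, all errors are at most $\Delta$.

Let $0=\gamma_0<\gamma_1<\dots<\gamma_K=\Delta$ be a list that includes all errors $\err_{\M-a}[a]$ and all edge differences $|x[i]-x[j]|$. Put
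\[
s_k=\frac{\varphi(\gamma_k)-\varphi(\gamma_{k-1})}{\gamma_k-\gamma_{k-1}},\qquad
p_k=\frac{\gamma_k(s_k-s_{k+1})}{\varphi(\Delta)}\qquad(1\le k\le K),
\]
with $s_{K+1}=0$. Since $\varphi$ is concave and nondecreasing, $p_k\ge0$. The function $\sum_k(s_k-s_{k+1})\min\{t,\gamma_k\}$ vanishes at $0$ and has slope $s_j$ on $(\gamma_{j-1},\gamma_j)$. Hence
\begin{equation}
\label{eq:mix}
\sum_{k=1}^Kp_k\min\{1,t/\gamma_k\}=\frac{\varphi(t)}{\varphi(\Delta)}\qquad\text{for }t\in\{\gamma_0,\dots,\gamma_K\}.
\end{equation}
Taking $t=\Delta$ shows that $\sum_kp_k=1$.

Draw $k$ with probability $p_k$, then draw $\theta$ uniformly from $[0,\gamma_k)$, and divide $\mathbb{R}$ into the cells $[\theta+n\gamma_k,\theta+(n+1)\gamma_k)$, $n\in\mathbb{Z}$. By \eqref{eq:mix}, two numbers whose distance $t$ is in the list fall into different cells with probability $\varphi(t)/\varphi(\Delta)$. Let $\F$ be the random partition that groups the nodes $i$ by the cell of $x[i]$. Then
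\[
\Ex\,w(\F)=\TV_\varphi(\vx)/\varphi(\Delta).
\]

For each $a\in\M$, fix a solution $\hat{\vx}^a$ for the sampling set $\M-a$ that attains $\err_{\M-a}[a]$. It does not depend on the cells. Let $I$ be the set of nodes $a\in\M$ not resolved by $\M-a$ with respect to $\F$. If $a\in\M\setminus I$, then Theorem~\ref{thm:nodes}(a) places $\hat x^a[a]$ in the same cell as $x[a]$. Therefore
\[
\sum_{a\in\M}\varphi\big(\err_{\M-a}[a]\big)\le\varphi(\Delta)\sum_{a\in\M}\Prob\{a\in I\}=\varphi(\Delta)\,\Ex|I|.
\]
If $|\F|=1$, then $I$ is empty. Otherwise $I$ is irredundant, as in the previous proof. So \eqref{eq:size} holds in both cases. Its first bound gives \eqref{eq:loo}. Under the additional assumptions, $\varphi(\Delta)=1$ and $\Ex\,w(\F)\le b$, and its second bound gives $\Ex|I|\le q(b)\big(1+4\,\Ex\,w(\F)/b\big)\le5q(b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Put $\M^+=\{i_1,\dots,i_{m+1}\}$ and $\M_t=\{i_s:s\ne t\}$. If $i_t\in\M_t$, then $i_t$ is resolved by $\M_t$ and has error zero. The remaining indices $t$ correspond to distinct nodes and satisfy $\M_t=\M^+-i_t\neq\emptyset$. Thus Theorems~\ref{thm:count}(a) and~\ref{thm:concave}, applied to $\M^+$, bound the number of $t$ for which $i_t$ is not resolved by $\M_t$, and the sum $\sum_t\varphi(\err_{\M_t}[i_t])$. By exchangeability, the $m+1$ indices contribute equally to the expectations.
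\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We show that $\mu(\V\setminus H(\M))<\varepsilon$ with probability at least $1-\delta$. The first claim then follows from (H1). For the second claim we have $\varepsilon\le\eta$, so (H4) forces $H(\M)=\V$ on this event.

We may assume $\varepsilon\le1$. Let $d=\lfloor4\kappa(\F)\rfloor$, which is positive since $\kappa(\F)\ge1$. Following \citet{BHMZ}, split the $m$ draws into $2d$ fixed, possibly empty, blocks of size at least $\lfloor m/(2d)\rfloor$. For a collection $B$ of $d$ blocks, let $\M_B$ be the set of nodes drawn in them.

By (H3) and Lemma~\ref{lem:count}, some subset of $\M$ with at most $d$ elements has hull $H(\M)$. It is contained in some $\M_B$, and (H2) gives $H(\M_B)=H(\M)\supseteq\M$. So if $\mu(\V\setminus H(\M))\ge\varepsilon$, then for some $B$ we have $\mu(\V\setminus H(\M_B))\ge\varepsilon$ while all draws outside $B$ land in $H(\M_B)$.

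For fixed $B$ there are at least $m/2-d$ such draws, and they are independent of $\M_B$. The event thus has probability at most $\exp(-\varepsilon(m/2-d))\le\exp(d-\varepsilon m/2)$. There are at most $4^d$ choices of $B$, and $(1+\ln4)d\le10\kappa(\F)$. The total probability is at most $\exp(10\kappa(\F)-\varepsilon m/2)=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The errors of SLP are at most $1$ by Lemma~\ref{lem:clip}, so its risk is at most $1$. By Corollary~\ref{cor:random} it is also at most $5q(b)/(m+1)$.

For the lower bound, take a partition with $q=q(b)\ge2$ clusters and boundary weight at most $b$. Pick one node from each cluster. Let $\mu$ give mass $p=1/\max\{m+1,q\}$ to each of the first $q-1$ of these nodes, and the remaining mass to the last. Label the clusters by independent fair bits. Every resulting signal satisfies $\TV_\varphi(\vx)\le b$.

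Each of the first $q-1$ nodes is missed by the sample with probability $(1-p)^m\ge1/e$, and its label is then independent of the data. A concave loss is subadditive, so any prediction $y$ has expected loss $\frac12(\varphi(|y|)+\varphi(|1-y|))\ge\frac12$ at that node. The risk is therefore at least $(q-1)p/(2e)\ge qp/(4e)=r/(4e)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Condition on the $m+1$ pairs. For each $t$, attach a new leaf $v_t$ to $i_t$ by an edge of weight $\lambda$. The enlarged graph still has minimum cut weight $\lambda$. Extend $\vx$ by $x[v_t]=y_t$, which adds $\lambda\sum_t\varphi(|x[i_t]-y_t|)$ to $\TV_\varphi(\vx)$.

Suppose that the sampling set consists of all new leaves except $v_t$. Then the solutions of \eqref{eq:slp} on the enlarged graph correspond exactly to the minimizers of $\lambda\sum_{s\ne t}|\tilde x[i_s]-y_s|+\|\tilde{\vx}\|_{\TV}$ on $\G$, with $v_t$ receiving the value of $i_t$. Apply \eqref{eq:loo} on the enlarged graph with $\M=\{v_1,\dots,v_{m+1}\}$. Taking expectations, using exchangeability and dividing by $m+1$ gives the claim.
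\end{proof}

\end{document}
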